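# The Cost of Learning Trajectory Acceleration with a Single Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order flow matching trains a velocity head and an acceleration head, and feeds both to a Taylor step. Existing guarantees concern the conditional mean of the second derivative of the interpolant. A Taylor step needs a different field, the acceleration of the generated trajectory. We determine how accurately that field can be learned by minimizing one pointwise loss.

For data in $\mathbb R^d$ and $m\lesssim d^2/\log^2 d$ network outputs, every loss with a continuous minimizer and condition number $\Lambda$ has bias at least $(d\Lambda)^{-O(\lceil m/d\rceil)}$. This holds even on polynomial densities within a factor two of uniform, and the loss need not be convex or smooth. Conversely, $2k$ reweighted denoising heads achieve bias $(d^{O(1)}/\Lambda)^k$. In this range, and for $\Lambda$ above a fixed power of $d$, bias $\epsilon$ therefore costs $\Theta(d\log(1/\epsilon)/\log\Lambda)$ outputs. With a stop-gradient, $2d$ outputs give zero bias. The lower bound follows from a multiscale degree argument for convex functions.

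## 1 Introduction

Flow matching [LCB+23, LGL23] generates data by integrating a learned velocity field. Its training objective is simple. A network is evaluated at one noisy point, and its output is scored against the clean sample behind that point. Like diffusion models [OAS23], flow matching is nearly minimax optimal over Besov densities [FSI+25].

High order flow matching [CGL+25, SHL+25] keeps this form of training and adds heads for further time derivatives. Gong et al. [GLL+25] study two heads, the second of which reads the output of the first. For networks of size $\widetilde O(N)$, and up to schedule and logarithmic factors, they bound the squared acceleration error by $N^{-2s/d}$ at small times, where $s$ is the smoothness. At large times their bound is $N^{-\eta}$ for every $\eta>0$.

The field that these networks are built to approximate is $\mathbb E[\ddot X_t\mid X_t=x]$, where $X_t$ is the interpolant. It is known to differ from the acceleration of the generated trajectory [TSM26, Kha26]. A natural improvement of [GLL+25] would be a better loss, perhaps with a few more heads, whose minimizer gives the trajectory acceleration to the same accuracy.

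We show how far this improvement can go.

- **Lower bound (Theorem 4.1).** With $J$ heads of dimension $d$, every loss with condition number $\Lambda$ leaves a bias of at least $(d\Lambda)^{-O(J)}$.
- **Upper bound (Theorem 4.2).** An explicit convex quadratic loss matches this bound up to the constant in the exponent.

In particular, the arbitrary exponent $\eta$ does not carry over to the trajectory acceleration. If the condition number is $N^K$, then squared bias $N^{-\eta}$ takes $\Theta(\eta/K)$ heads, in the range of Corollary 4.3. The obstruction concerns the population minimizer, so larger networks and more data do not remove it.

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results. Section 5 develops the tools for the lower bound, and Section 6 concludes. The appendix completes the proofs.

## 2 Related Work

**High Order Flow Matching.** High order matching appears in [CGL+25] and is analyzed in [GLL+25, SHL+25]. The difference between the two accelerations is a Reynolds stress term [TSM26, Kha26]. Lemma 3.3 is the Gaussian form of that identity. Derivatives of the score can be learned by regressing on higher moments [MSLE21], by reusing fixed lower order estimates [LZB+22], or by differentiating a trained network [DVK22]. The two zero-bias methods that we use for comparison follow the first two ideas.

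**Stop-Gradients.** Goldstein et al. [GUS+26] show that the true flow map is not stationary for the MeanFlow objective once its stop-gradient is removed. Li et al. [LSC+26] show that the flow map is not the posterior average of conditional flow maps. These results concern particular objectives. Ours covers all pointwise losses, allows auxiliary outputs, and quantifies the bias.

**Elicitation Complexity.** The number of outputs needed to recover a statistic by risk minimization is its elicitation complexity [LPS08, FK21]. Lower bounds usually rest on affine subspaces inside level sets [FK21, FFW21], and our argument starts there too. Statistics that can be learned in stages need not be jointly elicitable [FK15]. The closest result is that of Jia [Jia26], who proves an unbounded gap between identification and elicitation complexity for central moments.

These bounds concern exact recovery. They give no rate for approximate recovery, and in our problem $2d$ outputs already achieve any positive bias if conditioning is unrestricted. We know of no earlier tight trade-off between outputs, bias and conditioning for such a statistic.

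**Techniques.** Our upper bound is Richardson extrapolation in a small coupling parameter. Its two-head case resembles the symmetric estimator of equilibrium propagation [LES+21]. The symmetric sections in our lower bound are a functional version of Macbeath regions [Mac52].

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 computes the trajectory acceleration, and Section 3.3 defines the training model. Section 3.4 lists the results that we cite.

### 3.1 Notations

We write $I^d=[-1,1]^d$ and $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and the total variation norm of a signed measure is $\|\cdot\|_1$. The entrywise product is $u\circ v$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 Flow Matching and Its Acceleration

Let $Y$ have density $p$ on $I^d$, let $Z\sim\mathcal N(0,I)$ be independent of $Y$, and let $X_t=\alpha_tZ+\beta_tY$. The velocity is $v_t(x)=\mathbb E[\alpha_t'Z+\beta_t'Y\mid X_t=x]$.

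**Assumption 3.1.** We fix a time $t$ near which $\alpha$ and $\beta$ are positive and $C^2$, and at which
$$\kappa:=(\alpha_t\beta_t'-\alpha_t'\beta_t)^2/(\alpha_t\beta_t^2)>0.$$
We fix any $x$ with $\|x\|_\infty\le2$. We assume $d\ge d_0$, where $d_0$ is large and depends only on $\alpha$, $\beta$ and $t$.

**Assumption 3.2.** The target class $\mathcal F$ consists of densities on $I^d$. It contains all polynomial densities of degree at most $6$ with $1/2\le 2^dp\le2$.

These polynomial densities lie in every Besov space on the cube and are bounded above and below.

Let $\mu_p$ be the law of $Y$ given $X_t=x$, and let $\mathbb E_p$ be its expectation. Under this conditioning, $Z=(x-\beta_tY)/\alpha_t$ is a function of $Y$, and $\|Z\|\le d$. Put $\bar z=\mathbb E_pZ$.

Let $\gamma$ be the integral curve of $v$ with $\gamma(t)=x$. The *trajectory acceleration* is $A(p):=\gamma''(t)$.

**Lemma 3.3 (Trajectory Acceleration).** We have
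$$A(p)=\mathbb E_p[\alpha_t''Z+\beta_t''Y]+\kappa\,\mathbb E_p\big[(Z-\bar z)\langle Z-\bar z,Z\rangle\big].\tag{1}$$

*Proof.* Let time vary along $\gamma$, and put $\sigma=\alpha/\beta$ and $\xi=\gamma/\beta$. The flow equation becomes $\xi'=\sigma'\bar z$. For fixed $y$, the vector $Z=(\xi-y)/\sigma$ has derivative $(\sigma'/\sigma)(\bar z-Z)$. The posterior density is proportional to $e^{-\|Z\|^2/2}p(y)$, so
$$\bar z'=(\sigma'/\sigma)\,\mathbb E_p[(Z-\bar z)\langle Z-\bar z,Z\rangle].$$
Finally, $\gamma''=\beta''(\xi-\sigma\bar z)+\alpha''\bar z+\beta\sigma'\bar z'$ and $\beta\sigma'^2/\sigma=\kappa$. ∎

The first term of (1) is the field approximated in [GLL+25].

### 3.3 Single Loss Schemes

Consider training a network $u$ with $m$ outputs by minimizing $\mathbb E[\ell_{X_t,t}(u(X_t,t),Y)]$. With unlimited capacity, $u(x,t)$ minimizes the posterior risk at each $(x,t)$. Heads that read other heads are covered, since together they are still a function of $(x,t)$.

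**Definition 3.4 (Scheme).** A *scheme with $m$ outputs* consists of the following:

- A set $\mathcal R\subseteq\mathbb R^m$ and a loss $\ell:\mathcal R\times I^d\to\mathbb R$, with each $\ell(r,\cdot)$ bounded and measurable.
- For each $p\in\mathcal F$, a minimizer $r_p$ of $L_p(r):=\mathbb E_p\ell(r,Y)$, depending continuously on $\mu_p$ in $\|\cdot\|_1$.
- A decoder $\psi:\mathcal R\to\mathbb R^d$.

Its *bias* is $\sup_{p\in\mathcal F}\|\psi(r_p)-A(p)\|$.

Some condition like continuity is necessary, since otherwise one real output could encode the whole posterior.

**Definition 3.5 (Condition Number).** Let $\Lambda\ge1$. A scheme is *$\Lambda$-conditioned* if, after multiplying $\ell$ by a positive constant, all $r\in\mathcal R$ and $p,p'\in\mathcal F$ satisfy
$$\|\psi(r)-\psi(r_p)\|^2\le L_p(r)-L_p(r_p),\qquad L_p(r_{p'})-L_p(r_p)\le\Lambda\|\mu_p-\mu_{p'}\|_1^2.\tag{2}$$

The first inequality lets excess risk control the decoded error. The second bounds the cost of training on a slightly wrong distribution.

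**Fact 3.6.** Suppose that $\mathcal R$ is compact and convex, each $\ell(\cdot,y)$ is $1$-strongly convex and $L$-Lipschitz, and $\psi$ is $K$-Lipschitz, with $K,L\ge1$. Then $r_p$ is continuous, and the scheme is $2K^2L^2$-conditioned.

*Proof.* Strong convexity gives $L_p(r)-L_p(r_p)\ge\frac12\|r-r_p\|^2$. Hence
$$\|r_p-r_{p'}\|^2\le[L_p(r_{p'})-L_p(r_p)]+[L_{p'}(r_p)-L_{p'}(r_{p'})]\le L\|r_p-r_{p'}\|\,\|\mu_p-\mu_{p'}\|_1.$$
So $r_p$ is $L$-Lipschitz in $\mu_p$, and each bracket is at most $L^2\|\mu_p-\mu_{p'}\|_1^2$. Now multiply $\ell$ by $2K^2$. ∎

### 3.4 Tools from Previous Work

We use the theorems of Brouwer and Carathéodory, together with the following results.

**Fact 3.7.**

1. (Borsuk–Ulam.) A continuous map from a sphere of dimension at least $m$ to $\mathbb R^m$ takes equal values at two antipodal points.
2. (John.) Every symmetric convex body $S\subset\mathbb R^q$ satisfies $\mathcal E\subseteq S\subseteq\sqrt q\,\mathcal E$ for some centered ellipsoid $\mathcal E$.
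3. ([Tro15, Theorem 4.1.1].) Let $A_i$ be $q\times m$ matrices with $\sum A_iA_i^\top\preceq vI$ and $\sum A_i^\top A_i\preceq vI$. For independent standard normal $g_i$, we have $\Pr[\|\sum g_iA_i\|_{\rm op}^2\ge L]\le(m+q)e^{-L/2v}$.
4. ([Tro15, Theorem 5.1.1].) Independent $m\times m$ matrices with $0\preceq T_k\preceq LI$ satisfy $\mathbb E\|\sum T_k\|_{\rm op}\le(e-1)\|\sum\mathbb ET_k\|_{\rm op}+L\log m$.
5. ([DS01, Theorem II.13].) For $q\le n$, a standard Gaussian $n\times q$ matrix has least singular value at least $\sqrt n-\sqrt q-s$ with probability at least $1-e^{-s^2/2}$.

## 4 Main Result

Section 4.1 gives the lower bound, and Section 4.2 gives the construction. Section 4.3 combines them.

### 4.1 Lower Bound on the Bias

**Theorem 4.1 (Main Theorem, Lower Bound).** Suppose that:

- Assumptions 3.1 and 3.2 hold.
- The number of outputs satisfies $1\le m\le2^{-15}d^2/\log^2d$.

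Then every $\Lambda$-conditioned scheme with $m$ outputs has bias at least
$$(d\Lambda)^{-C_1\lceil m/d\rceil},$$
where $C_1$ is an absolute constant.

### 4.2 Upper Bound on the Bias

**Theorem 4.2 (Main Theorem, Upper Bound).** Suppose that:

- Assumption 3.1 holds, and $\mathcal F$ is any class of densities on $I^d$.
- We have $k\in[d]$ and $\Lambda\ge d^{27}$.

Then there are real numbers $\lambda_1,\dots,\lambda_{2k}$ and a decoder for which the loss
$$\ell(r,Y)=\sum_{j=1}^{2k}\Big[(1+\lambda_j\|Z\|^2)\|r_j-Z\|^2+\lambda_j\langle r_j,Z\rangle^2\Big]\tag{3}$$
gives a $\Lambda$-conditioned scheme with $2kd$ outputs and bias at most $(d^{27}/\Lambda)^k$. There is also a $\Lambda$-conditioned scheme with $d(d+5)/2$ outputs and zero bias.

### 4.3 The Number of Outputs

Let $m^*(\epsilon,\Lambda)$ be the least number of outputs of a $\Lambda$-conditioned scheme with bias at most $\epsilon$.

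**Corollary 4.3.** Under Assumptions 3.1 and 3.2, there is an absolute constant $C$ such that, for $\Lambda\ge d^C$ and $0<\epsilon\le\Lambda^{-C}$,
$$\min\Big\{d\,\frac{\log(1/\epsilon)}{\log\Lambda},\ \frac{d^2}{\log^2d}\Big\}\lesssim m^*(\epsilon,\Lambda)\lesssim\min\Big\{d\,\frac{\log(1/\epsilon)}{\log\Lambda},\ d^2\Big\}.$$

*Proof.* Take $C=\max\{54,4C_1\}$ and put $J=\log(1/\epsilon)/\log\Lambda\ge C$. If $m$ is in the range of Theorem 4.1, then $2C_1\lceil m/d\rceil\ge J$, so $m\ge dJ/(4C_1)$. For the upper bound, use Theorem 4.2 with $k=\lceil2J\rceil$ if this is at most $d$. Otherwise use the zero-bias scheme. ∎

A stop-gradient avoids this cost. Regress a first head on $Z$ to obtain $\bar z$. Hold it fixed, and regress a second head on the integrand of (1). This uses $2d$ outputs and has zero bias.

## 5 Technique Overview

Section 5.1 finds the bilinear map $c+Ba$ inside the acceleration. Section 5.2 turns a scheme into a convex function that is flat along all but $m$ directions at each point.

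We then look for a point where this function curves along more than $m$ directions. Each round of the search adds $\Omega(d)$ directions and loses a fixed power of $d\Lambda$ in curvature. The rounds continue until the curvature falls to the squared bias. Sections 5.3 and 5.4 supply the two lemmas needed to start a round.

### 5.1 A Hard Family of Densities

Let $n=\lfloor d/2\rfloor$ and $E=\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times n}$. Let $\Theta$ be the open unit ball of $E$. For $\theta=(a,c,B)$, define
$$\Gamma(\theta)=c+Ba.$$
We write $v_a,v_c,v_B$ for the components of $v\in E$. For $z\in\mathbb R^d$, let $z^{(1)}$ and $z^{(2)}$ be its first two blocks of $n$ coordinates.

**Lemma 5.1 (Hard Family).** There are densities $p_\theta\in\mathcal F$ for $\theta\in\Theta$, and a number $\nu\ge d^{-5}$, such that:

- The posterior $\mu_{p_\theta}$ is affine in $\theta$, and $\|\mu_{p_\theta}-\mu_{p_{\theta'}}\|_1\le\|\theta-\theta'\|$.
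- The vector $A(p_\theta)^{(1)}-\nu\Gamma(\theta)$ does not depend on $\theta$.

*Proof.* Let $\mu_*$ be the posterior of the uniform density. It is a product measure. Put $z_*=\mathbb E_*Z$ and $\zeta=Z-z_*$. For $k\in\{1,3\}$, let $\phi_{i,k}$ be the polynomial of degree at most $3$ in $\zeta_i$ with
$$\mathbb E_*[\phi_{i,k}\zeta_i^l]=\mathbf 1[k=l],\qquad 0\le l\le3.$$
The Gram matrix of $1,\zeta_i,\zeta_i^2,\zeta_i^3$ is invertible and continuous in $x_i\in[-2,2]$. So these polynomials exist and are bounded on the cube, uniformly in $d$ and $x$.

Set $s=d^{-2}$ and
$$\pi_\theta=\sum_{j\in[n]}a_j\phi_{n+j,1}-\sum_{i,j\in[n]}B_{ij}\phi_{i,1}\phi_{n+j,1}+\sum_{i\in[n]}(sc+Bz_*^{(2)})_i\,\phi_{i,3}.$$
By Cauchy–Schwarz, $|\pi_\theta|\le C_td\|\theta\|$, where $C_t$ depends only on the schedule at $t$. Thus $|s\pi_\theta|\le\|\theta\|/4$.

Let $p_\theta$ be proportional to $1+s\pi_\theta$. It belongs to $\mathcal F$. Since $\mathbb E_*\pi_\theta=0$, its posterior is $(1+s\pi_\theta)\mu_*$. This proves the first claim.

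Under this posterior, put $\bar\zeta=\mathbb E\zeta$ and $\Sigma=\mathbb E\zeta\zeta^\top$. Independence and the choice of $\phi_{i,k}$ give the following:

- We have $\bar\zeta^{(2)}=sa$, and the other coordinates of $\bar\zeta$ vanish.
- The diagonal of $\Sigma$ is constant, $\Sigma_{i,n+j}=\Sigma_{n+j,i}=-sB_{ij}$, and all other entries vanish.
- We have $\mathbb E[\|\zeta\|^2\zeta]^{(1)}=\text{const}+s^2c+sBz_*^{(2)}$.

The first term of (1) therefore has a constant first block. The expectation in its second term equals
$$(\Sigma-\bar\zeta\bar\zeta^\top)z_*+\mathbb E[\|\zeta\|^2\zeta]-\Sigma\bar\zeta-(\operatorname{tr}\Sigma-\|\bar\zeta\|^2)\bar\zeta.$$
The first block of this vector is $\text{const}+s^2(c+Ba)$. Take $\nu=\kappa s^2$. ∎

### 5.2 From a Loss to a Convex Function

For a differentiable convex function $G$ on $\Theta$, write
$$D(\theta',\theta)=G(\theta')-G(\theta)-\langle\nabla G(\theta),\theta'-\theta\rangle.$$

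**Lemma 5.2 (Reduction).** Take a $\Lambda$-conditioned scheme with $m$ outputs and bias $\epsilon$. Put $M=d^{10}\Lambda$ and $\epsilon_0=2d^5\epsilon$. Then there is a differentiable convex $G$ on $\Theta$ with these properties:

- **(G1)** $D(\theta',\theta)\le M\|\theta'-\theta\|^2$.
- **(G2)** $\|\Gamma(\theta')-\Gamma(\theta)\|\le\sqrt{D(\theta',\theta)}+\epsilon_0$.
- **(G3)** If $\|\theta\|<1/2$, there is a subspace $F_\theta\subseteq E$ of codimension at most $m$ such that $D(\theta+v,\theta)=0$ for all $v\in F_\theta$ with $\|v\|\le1/M$.

*Proof.* Scale $\ell$ as in (2), and abbreviate $L_{p_\theta},r_{p_\theta}$ to $L_\theta,r_\theta$. Let $G(\theta)=-\nu^{-2}\min_rL_\theta(r)$. This is a maximum of affine functions, so it is convex.

The affine minorant $\theta'\mapsto-\nu^{-2}L_{\theta'}(r_\theta)$ touches $G$ at $\theta$. By (2), its gap at $\theta'$ is at most $M\|\theta'-\theta\|^2$. Hence $G$ is differentiable, (G1) holds, and
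$$\nu^2D(\theta',\theta)=L_{\theta'}(r_\theta)-L_{\theta'}(r_{\theta'})\ge\|\psi(r_\theta)-\psi(r_{\theta'})\|^2.$$
Lemma 5.1 and the triangle inequality now give (G2).

For (G3), apply Borsuk–Ulam to $v\mapsto r_{\theta+v/2}$ on the unit spheres of successive orthogonal complements. This yields at least $\dim E-m$ orthonormal vectors $v_i$ with $r_{\theta+v_i/2}=r_{\theta-v_i/2}$. One affine minorant touches $G$ at both points $\theta\pm v_i/2$, so $G$ is affine between them. Thus $D(\theta\pm v_i/2,\theta)=0$.

By convexity, $D(\theta+\cdot,\theta)$ vanishes on the convex hull of the vectors $\pm v_i/2$. This hull contains the ball of radius $1/(2\sqrt{\dim E})\ge1/M$ in their span. ∎

For the rest of the lower bound, we fix this $G$. Note that $M\ge\dim E+2$, and that $M$ exceeds any given absolute constant once $d_0$ is large.

### 5.3 Certificates of Curvature

**Definition 5.3 (Certificate).** A *certificate* $(\theta,W,\delta)$ consists of a point with $\|\theta\|<1/2$, a subspace $W\subseteq\{v:v_a=0\}$, and a number $\delta\in(0,1]$, such that
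$$D(\theta+w,\theta)+D(\theta-w,\theta)\ge\delta\qquad\text{for all }w\in W\text{ with }\|w\|=M^{-3}.$$

By (G3), a certificate has $W\cap F_\theta=\{0\}$, so $\dim W\le m$. The next lemma upgrades a certificate to quadratic growth at a nearby point.

**Lemma 5.4 (Quadratic Growth).** Let $(\theta,W,\delta)$ be a certificate, and put $R=M^{-2}$. There is a point $\theta_1$ with $\|\theta_1-\theta\|\le R$ such that
$$D(\theta_1+w,\theta_1)\ge\delta\|w\|^2\qquad\text{for all }w\in W\text{ with }\|w\|\le R.$$

*Proof.* We may assume $W\ne\{0\}$. Let $f(w)=D(\theta+w,\theta)$ on $W$. It is convex, nonnegative and zero at $0$, so it is nondecreasing along rays.

Take a convex combination $\sum\lambda_iw_i=0$ of at most $M$ points on the sphere of radius $R$. Order it so that $\lambda_1\ge1/M$. Then
$$\sum_i\lambda_if(w_i)\ge f(\lambda_1w_1)+f\Big(\sum_{i>1}\lambda_iw_i\Big)=f(\lambda_1w_1)+f(-\lambda_1w_1)\ge\delta.$$
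By Carathéodory's theorem, the convex hull of the graph of $f$ over this sphere meets the axis $w=0$ only at heights at least $\delta$. Separation gives an affine function $l$ with $l\le f$ on the sphere and $l(0)>\delta/2$. By convexity, $f-l\ge0$ also for $R\le\|w\|\le2R$.

The function $f(w)-l(w)-\delta\|w\|^2$ is below $-\delta/2$ at $0$. It is at least $-4R^2\delta\ge-\delta/2$ on that annulus. So its minimum over $\|w\|\le2R$ is attained at some $w_1$ with $\|w_1\|<R$, where its gradient vanishes. Comparing its values at $w_1$ and $w_1+w$ proves the claim for $\theta_1=\theta+w_1$. ∎

### 5.4 Diagonal Blocks in Matrix Subspaces

The flat subspace in (G3) is arbitrary. We show that it always contains many matrices that act diagonally on a common block. Put $q=4\lfloor n/512\rfloor$.

**Lemma 5.5 (Diagonal Block).** Let $U\subseteq\mathbb R^{n\times n}$ have codimension at most $2^{-11}n^2/\log^2n$. Then there are $P,Q\in\mathbb R^{n\times q}$ with orthonormal columns, and a linear map $X:\mathbb R^q\to U$, such that
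$$P^\top X(u)Q=\operatorname{diag}(u),\qquad\|X(u)\|\le2\|u\|.$$

*Proof.* By shrinking $U$, we may assume that $V=U^\perp$ has dimension $\bar m=\lfloor2^{-11}n^2/\log^2n\rfloor\ge n$. Let $(X_l)$ be an orthonormal basis of $V$. The matrix $H=\sum X_l^\top X_l$ has trace $\bar m$, so at least half of its eigenvalues are at most $2\bar m/n$. Choose $Q$ with $Q^\top HQ\preceq(2\bar m/n)I$.

Define $A_i:V\to\mathbb R^q$ by $A_iX=Q^\top X^\top e_i$. Then
$$\sum_iA_i^\top A_i\preceq I,\qquad\sum_iA_iA_i^\top=Q^\top HQ.$$
Let $\Xi$ be a standard Gaussian $n\times q$ matrix, and let $Y_k=\sum_i\Xi_{ik}A_i$. For $X\in V$, we have $\|\Xi^\top XQ\|^2=\sum_k\|Y_kX\|^2$.

Put $L=16(\bar m/n)\log n$. We use three events.

- By Fact 3.7(3), all $\|Y_k\|_{\rm op}^2$ are at most $L$, except with probability $1/n$.
- Let $T_k=Y_k^\top Y_k\,\mathbf 1[\|Y_k\|_{\rm op}^2\le L]$. Fact 3.7(4) gives $\mathbb E\|\sum T_k\|_{\rm op}\le2q+L\log\bar m\le n/32$. So $\|\sum T_k\|_{\rm op}\le n/16$ with probability at least $1/2$.
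- By Fact 3.7(5), the least singular value of $\Xi$ is at least $\sqrt n/2$, except with probability $e^{-n/32}$.

Fix $\Xi$ in all three events. Set $P=\Xi(\Xi^\top\Xi)^{-1/2}$ and $\mathcal CX=P^\top XQ$. Then $\|\mathcal CX\|\le\|X\|/2$ on $V$.

Since $\mathcal C\mathcal C^\top=I$, the orthogonal projection $\Pi_U$ satisfies $\mathcal C\Pi_U\mathcal C^\top\succeq\frac34I$. Thus $\mathcal C|_U$ has a linear right inverse of norm at most $2$. Apply it to $\operatorname{diag}(u)$. ∎

## 6 Conclusion

Under a single pointwise loss, the best bias for the trajectory acceleration is $\Lambda^{-\Theta(m/d)}$, for $2d\le m\le2^{-15}d^2/\log^2d$ and $\Lambda\ge d^{54}$. Arbitrarily high accuracy with two heads therefore requires arbitrarily poor conditioning or a different kind of training.

The lower bound holds at each fixed $(x,t)$ and is worst case over targets. It does not apply to stop-gradients, to methods that differentiate the network, or to methods that combine its values at several inputs. We have not optimized constants. The exact constant in the exponent remains open, as does the range from $d^2/\log^2d$ to $d^2$ outputs.

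# Appendix

**Roadmap.** Section A proves Theorem 4.1. Section B proves Theorem 4.2.

## A Lower Bound on the Bias

We keep $G$, $M$ and $\epsilon_0$ from Lemma 5.2, and we keep $R=M^{-2}$. The hypothesis of Theorem 4.1 gives $m\le2^{-11}n^2/\log^2n$, so Lemma 5.5 applies to subspaces of codimension at most $m$.

**Lemma A.1 (One Round).** Suppose that:

- The triple $(\theta,W,\delta)$ is a certificate with $\|\theta\|\le1/4$.
- We have $\epsilon_0^2\le\delta M^{-61}$.

Then there is a certificate $(\theta',W',\delta M^{-61})$ with $\|\theta'-\theta\|\le2R$ and $\dim W'=\dim W+q/4$.

*Proof.* Set
$$\eta=M^{-15},\qquad h=\eta\sqrt{\delta/M},\qquad\tau=\eta^2h^2=\delta M^{-61}.$$
Thus $\epsilon_0\le\sqrt\tau\le h$.

**Step 1. Choose flat directions.** Take $\theta_1=(a_1,c_1,B_1)$ from Lemma 5.4. Define
$$g(v)=D(\theta_1+v,\theta_1),\qquad\chi(v)=v_c+v_Ba_1.$$
When $v_a=0$, we have $\Gamma(\theta_1+v)-\Gamma(\theta_1)=\chi(v)$.

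Apply Lemma 5.5 to $U=\{X:(0,-Xa_1,X)\in F_{\theta_1}\}$, and put $\iota u=(0,-X(u)a_1,X(u))$. The linear map $\iota$ is injective and satisfies
$$\|\iota u\|\le4\|u\|,\qquad\chi(\iota u)=0,\qquad P^\top(\iota u)_BQ=\operatorname{diag}(u).$$
By (G3), $g(\iota u)=0$ for $\|u\|\le R$. By Lemma 5.4, the range of $\iota$ therefore meets $W$ only in $0$.

**Step 2. Minimize over the curved directions.** For $b\in\mathbb R^q$, we identify $Qb$ with $(Qb,0,0)\in E$. Let $b,\rho,u\in\mathbb R^q$ and $w\in W$ satisfy $\|b\|,\|\rho\|<2h$ and $\|u\|,\|w\|\le R$. Define
$$\Phi(b,\rho,u,w)=g(Qb+\iota u+w)-\langle P\rho,\chi(w)\rangle,\qquad K(b,\rho,u)=\min_w\Phi(b,\rho,u,w).$$

The nonnegative function $g$ vanishes at $\iota u$, so its gradient vanishes there too. Hence (G1) gives $g(Qb+\iota u)\le M\|b\|^2$.

The point $w/2$ is the midpoint of $Qb+\iota u+w$ and $-Qb-\iota u$. By convexity,
$$g(Qb+\iota u+w)\ge2g(w/2)-M\|b\|^2.$$
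Lemma 5.4 gives $g(w/2)\ge\delta\|w\|^2/4$, and (G2) gives $g(w/2)\ge\|\chi(w)\|^2/8-\epsilon_0^2$. Use each bound once, together with $\|\chi\|^2/8-\|\rho\|\|\chi\|\ge-2\|\rho\|^2$. We obtain
$$\Phi(b,\rho,u,w)\ge\delta\|w\|^2/4-O(Mh^2),\qquad\Phi(b,\rho,u,0)\le4Mh^2.\tag{4}$$
Therefore $|K|\lesssim Mh^2$, and every minimizer has $\|w\|\lesssim\eta$. In particular, minimizers are interior, and $\nabla_w\Phi=0$ there.

The function $K$ is convex in $(b,u)$. For any minimizer $w$, the differentiable function $\Phi(\cdot,\rho,\cdot,w)$ touches $K$ from above. So $K$ is differentiable in $(b,u)$ at $u=0$, with the same gradient. Put
$$\xi(b,\rho)=\nabla_uK(b,\rho,0).$$
This map is continuous, because $\nabla g$ is continuous and limits of minimizers are minimizers.

Finally, define the closed symmetric convex set
$$S(b,\rho)=\{u:\|u\|\le R,\ K(b,\rho,u)+K(b,\rho,-u)-2K(b,\rho,0)\le\tau\}.$$
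Convexity and $|K|\lesssim Mh^2$ show that it contains a centered ball of radius $\gtrsim R\eta^2/M$.

**Step 3. Track the slope.** We claim that whenever $\|b'-b\|,\|\rho'-\rho\|\le\sqrt\tau$,
$$\big|\langle\xi(b',\rho')-\xi(b,\rho)-b\circ(\rho'-\rho),\,u\rangle\big|\lesssim M\tau\qquad\text{for all }u\in S(b,\rho).\tag{5}$$

First hold $b$ fixed. For each $(\rho,u)$, choose a minimizer $w$ and write
$$\vartheta(\rho,u)=\theta_1+Qb+\iota u+w,\qquad y(\rho,u)=P^\top\chi(w)+b\circ u.$$
By Step 1,
$$P^\top\big[\Gamma(\vartheta(\rho,u))-\Gamma(\theta_1+Qb)\big]=y(\rho,u)+P^\top w_BQb.$$
The last term has norm $O(\eta h)=O(\sqrt\tau)$. Thus (G2) gives, for any two such points,
$$\|y'-y\|\le\sqrt{D(\vartheta',\vartheta)}+O(\sqrt\tau).\tag{6}$$

For fixed $\rho$, the function $\Phi$ differs from $G(\theta_1+Qb+\iota u+w)$ by an affine function. Since $\nabla_w\Phi=0$ at minimizers, every $u\in S(b,\rho)$ satisfies
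$$D(\vartheta(\rho,u),\vartheta(\rho,0))=K(b,\rho,u)-K(b,\rho,0)-\langle\xi(b,\rho),u\rangle\in[0,\tau].\tag{7}$$
By (6), $\|y(\rho,u)-y(\rho,0)\|\lesssim\sqrt\tau$.

Next, fix such a $u$ and change $\rho$ to $\rho'$. Write $\Delta=\rho'-\rho$, $y=y(\rho,u)$, $y'=y(\rho',u)$ and $D_1=D(\vartheta(\rho',u),\vartheta(\rho,u))$. If $w,w'$ are the two minimizers, then $D_1=\Phi(b,\rho,u,w')-\Phi(b,\rho,u,w)$. Hence
$$K(b,\rho',u)-K(b,\rho,u)=D_1-\langle\Delta,y'-b\circ u\rangle.\tag{8}$$
Using $w$ as a competitor at $\rho'$ bounds the left side by $-\langle\Delta,y-b\circ u\rangle$. So $D_1\le\sqrt\tau\,\|y'-y\|$. Together with (6), this gives $\|y'-y\|\lesssim\sqrt\tau$ and $D_1\lesssim\tau$.

The right side of (8) is therefore $-\langle\Delta,y(\rho,0)\rangle+\langle b\circ\Delta,u\rangle+O(\tau)$. Subtract the same identity at $u=0$ and use (7). This yields
$$K(b,\rho',u)-K(b,\rho',0)=\langle\xi(b,\rho)+b\circ\Delta,u\rangle+O(\tau).\tag{9}$$

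It remains to change $b$. Let $l=K(b',\rho',0)+\langle\nabla_bK(b',\rho',0),b-b'\rangle$. Joint convexity in $(b,u)$ gives
$$K(b,\rho',u)\ge l+\langle\xi(b',\rho'),u\rangle.$$
Reusing the minimizer at $(b',\rho',0)$ and applying (G1) gives $K(b,\rho',0)\le l+M\tau$. Thus
$$\langle\xi(b',\rho'),u\rangle\le K(b,\rho',u)-K(b,\rho',0)+M\tau.$$
Combining this with (9), for both $u$ and $-u$, proves (5).

**Step 4. Apply a degree argument on a torus.** For $\varphi\in\mathbb R^q$, define
$$b_k=\frac h{\sqrt q}\cos\varphi_k,\qquad\rho_k=\frac h{\sqrt q}\sin\varphi_k,\qquad f_k(\varphi)=\xi_k(b,\rho)-\frac{h^2}q\int_0^{\varphi_k}\cos^2z\,\mathrm dz.$$
The subtracted term is the integral of $b_k\,\mathrm d\rho_k$.

Suppose $\|\varphi'-\varphi\|_\infty\le\eta$. Then $b$ and $\rho$ move by at most $\eta h=\sqrt\tau$. The increment of the subtracted term differs from $b_k(\rho_k'-\rho_k)$ by at most $\tau/q$. So (5) gives
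$$|\langle f(\varphi')-f(\varphi),u\rangle|\lesssim M\tau\qquad\text{for all }u\in S(b(\varphi),\rho(\varphi)).\tag{10}$$

The map $f(\varphi)+\frac{h^2}{2q}\varphi$ is continuous and $2\pi$-periodic in each coordinate, so it is bounded. By Brouwer's theorem, $f$ maps $\mathbb R^q$ onto $\mathbb R^q$. The translates of $f([0,2\pi]^q)$ by the lattice $(\pi h^2/q)\mathbb Z^q$ therefore cover $\mathbb R^q$. Hence this compact set has volume at least $(\pi h^2/q)^q$.

Split $[0,2\pi]^q$ into at most $(7/\eta)^q$ cubes of side at most $\eta$. The image of one cube has volume at least $(\eta h^2/3q)^q$. Fix $\varphi$ in that cube. From now on, $(b,\rho)$ is the corresponding point and $S=S(b,\rho)$.

Let $s_1\le\dots\le s_q$ be the semi-axes of an ellipsoid for $S$ as in Fact 3.7(2). By (10), the image of the cube lies in a box with sides $O(M\tau/s_i)$. Comparing volumes and using $q\le\sqrt M$ gives
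$$\prod_{i=1}^qs_i\le\big(O(Mq\eta)\big)^q\le(M^2\eta)^q.$$
The ball found in Step 2 gives $s_1\ge\eta^2M^{-4}$. Consequently,
$$(\eta^2M^{-4})^{q/4}\,s_{q/4}^{3q/4}\le(M^2\eta)^q,\qquad\text{so}\qquad s_{q/4}\le M^4\eta^{2/3}=M^{-6}.$$
Let $T\subseteq\mathbb R^q$ be the span of the $q/4$ shortest axes. Every $u\in S\cap T$ then has $\|u\|\le M^{-5}$.

**Step 5. Build the new certificate.** Let $w_0$ be a minimizer at $(b,\rho,0)$, and put
$$\theta'=\theta_1+Qb+w_0,\qquad W'=W\oplus\iota T.$$
Then $\|\theta'-\theta\|\le R+h+O(\eta)\le2R$. Also $\dim W'=\dim W+q/4$ and $W'\subseteq\{v:v_a=0\}$.

For $v=\iota u+w\in W'$, let $J(v)=D(\theta'+v,\theta')+D(\theta'-v,\theta')$. This function is nondecreasing along rays, and $\|v\|\le\max\{8\|u\|,2\|w\|\}$. So it suffices to prove $J(v)\ge\tau$ when this maximum equals $M^{-3}$. For such $v$,
$$J(v)=\Phi(b,\rho,u,w_0+w)+\Phi(b,\rho,-u,w_0-w)-2K(b,\rho,0).$$

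- If $\|u\|=M^{-3}/8$, then $u\notin S$ by Step 4. Since $\Phi\ge K$, we get $J(v)>\tau$.
- If $\|w\|=M^{-3}/2$, then $\|w_0\pm w\|\ge M^{-3}/4$. By (4), $J(v)\ge\delta M^{-6}/32-O(\eta^2\delta)\ge\tau$.

Thus $(\theta',W',\tau)$ is a certificate. ∎

**Proof of Theorem 4.1.** Let $j=\lfloor4m/q\rfloor+1$, and suppose that $\epsilon_0^2\le M^{-61j}$. The triple $(0,\{0\},1)$ is a certificate. Apply Lemma A.1 to it $j$ times. This is allowed because the base point moves by at most $2jR\le2/M\le1/4$ in total.

The last certificate has dimension $jq/4>m$, which contradicts (G3). Hence
$$2d^5\epsilon=\epsilon_0>(d^{10}\Lambda)^{-61j/2}.$$
Since $q\gtrsim d$, we have $j\lesssim\lceil m/d\rceil$, and the theorem follows. ∎

## B Upper Bound on the Bias

**Proof of Theorem 4.2.** Define
$$H=\mathbb E_p[ZZ^\top+\|Z\|^2I],\qquad g=\mathbb E_p[\|Z\|^2Z]-H\bar z.$$
Since $\|Z\|\le d$, we have $\|H\|_{\rm op}\le2d^2$ and $\|g\|\le3d^3$. Expanding (1) gives
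$$A(p)=F(\bar z)+\kappa g,\qquad F(z):=\alpha_t''z+\beta_t''(x-\alpha_tz)/\beta_t+\kappa\|z\|^2z.\tag{11}$$
For $d\ge d_0$, we have $\kappa\le d$, and $F$ is $d^3$-Lipschitz on the ball of radius $d$.

**The loss.** Put $\lambda=(d^{13}/\Lambda)^{1/2}\le1/(4d^2)$, and take the Chebyshev nodes
$$\lambda_j=\lambda\cos\frac{(2j-1)\pi}{4k},\qquad j\in[2k].$$
Restrict each head to $\|r_j\|\le3d$. On this set, the loss (3) is $1$-strongly convex, with Lipschitz constant at most $12d\sqrt{2k}\le d^2$.

The first order condition for head $j$ is $(I+\lambda_jH)r_j=\bar z+\lambda_j\mathbb E_p[\|Z\|^2Z]$. Its solution is $r(\lambda_j)$, where
$$r(s)=\bar z+s(I+sH)^{-1}g=\bar z+\sum_{i\ge1}s^i(-H)^{i-1}g.$$
For $|s|\le\lambda$, this vector has norm below $3d$, so it is feasible. Its Taylor remainder after degree $l$ has norm at most
$$2\lambda^{l+1}(2d^2)^l\|g\|.\tag{12}$$
Note that $r(0)=\bar z$ and $r'(0)=g$.

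**The decoder.** Given heads $r_1,\dots,r_{2k}$, let $\pi$ be the polynomial of degree below $2k$ with $\pi(\lambda_j)=r_j$. Let $\Pi$ be the projection onto the ball of radius $d$. Set
$$\psi(r_1,\dots,r_{2k})=F(\Pi\pi(0))+\kappa\pi'(0).$$

By discrete orthogonality, the Chebyshev coefficients of $\pi(\lambda\,\cdot)$ have norm at most $2\max_j\|r_j\|$. The Chebyshev polynomials satisfy $|T_i(0)|\le1$ and $|T_i'(0)|\le i$. Therefore
$$\|\pi(0)\|\le4k\max_j\|r_j\|,\qquad\|\pi'(0)\|\le\frac{4k^2}\lambda\max_j\|r_j\|.\tag{13}$$
So $\psi$ is $(d^4/\lambda)$-Lipschitz. By Fact 3.6, the condition number is at most $2d^{12}/\lambda^2\le\Lambda$.

**The bias.** Interpolation recovers the value at $0$ of every polynomial of degree at most $2k-1$. It recovers the derivative at $0$ up to degree $2k$, because the nodes are symmetric and so the interpolant of $s^{2k}$ is even.

Apply (13) to the remainders (12), with $l=2k-1$ and $l=2k$ respectively. At the minimizer, this gives
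$$\max\{\|\pi(0)-\bar z\|,\ \|\pi'(0)-g\|\}\le24k^2d^3(2d^2\lambda)^{2k}.$$
By (11), the bias is at most $d^9(4d^{17}/\Lambda)^k\le(d^{27}/\Lambda)^k$.

**The zero-bias scheme.** Regress on $(Z,ZZ^\top,\|Z\|^2Z)$ with the squared loss, restricting the three blocks to balls of radii $d$, $d^2$ and $d^3$. The middle block is symmetric, so there are $d(d+5)/2$ outputs. Formula (11) decodes $A(p)$ exactly. Both the loss and the decoder are $d^4$-Lipschitz, so Fact 3.6 gives condition number at most $2d^{16}\le\Lambda$. ∎
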